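# On the complexity of Schrödinger's bridge problem for quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiou and Pavon proposed to scale a positive quantum channel by positive definite matrices so that it carries one given density matrix to another. Friedland obtained a scaling from Brouwer's theorem and asked whether his fixed point is unique. We first show that approximating either object is PPAD-complete. This holds at constant relative precision, even when one density matrix is uniform and the other is arbitrarily close to uniform. We then show that every compact real algebraic set, with one isolated point added, is homeomorphic to a solution set of either problem. Deciding whether there is more than one solution is complete for the existential theory of the reals.

## 1. Introduction

Schrödinger [Sch31] asked for the most probable evolution of a Markov system whose initial and final distributions have been observed. For a chain with a positive transition matrix, the answer is obtained by multiplying that matrix on both sides by positive diagonal matrices. The factors are unique up to a scalar, and alternating normalization finds them at a geometric rate [Sin64, GP15]. We show that the quantum counterparts of these factors are as hard to find as a general Brouwer fixed point.

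Write $\mathrm H_{n,++}$ for the positive definite $n\times n$ matrices, $\mathrm H_{n,+,1}$ for the density matrices, and $\mathrm H_{n,++,1}$ for their intersection. Call a linear map $P$ between matrix algebras *definite* if its Choi matrix $\sum_{i,j} e_ie_j^\top\otimes P(e_ie_j^\top)$ is positive definite. Then $P$ and its dual $P'$ are completely positive, and they send nonzero positive semi-definite matrices to positive definite ones. Thus $P$ is positive in the sense of [Fri16]. It is a *channel* if $P'(I)=I$.

Let $Q$ be a definite channel and let $\alpha,\beta\in\mathrm H_{n,++,1}$. The Schrödinger system of Georgiou and Pavon [GP15], with hermitian factors, is

$$TQ'(S^2)T=I,\qquad SQ(T\alpha T)S=\beta,\qquad S,T\in \mathrm H_{n,++}. \tag{1.1}$$

It says that $X\mapsto SQ(TXT)S$ is a channel which maps $\alpha$ to $\beta$. We call a solution a *bridge*, and denote by $\mathrm{Br}(Q,\alpha,\beta)$ the set of bridges normalized by $\operatorname{tr}T\alpha T=1$.

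For a definite map $P$ put

$$D_\beta(V)=V^{-\frac12}\beta V^{-\frac12},\qquad Z_P(U)=P'(D_\beta(P(U))),\qquad \Phi_P(U)=\frac{D_\alpha(Z_P(U))}{\operatorname{tr}D_\alpha(Z_P(U))}. \tag{1.2}$$

The map $\Phi_Q$ is Friedland's $\Phi_{\alpha,\beta}$. Its set of fixed points, $\mathrm{Fix}(Q,\alpha,\beta)$, is nonempty by Brouwer's theorem. Each fixed point gives a channel $X\mapsto SQ(TXT^*)S^*$, with $S,T$ invertible, that maps $\alpha$ to $\beta$ [Fri16, §4].

**Problem 1.1.** Can a bridge, or a fixed point of $\Phi_Q$, be computed efficiently? Is it unique, and if not, which sets of solutions occur?

For $\alpha=\beta=\frac1nI$ the solution is unique and iteration finds it [Gur04, GP15]. Georgiou and Pavon reported numerical convergence for general marginals. Friedland proved uniqueness in a neighborhood of the uniform marginals that depends on $Q$, and left the general case open. Aw and Sidajaya [AS26] related these equations to the Petz recovery map, and also left uniqueness open. If $S,T$ may be arbitrary invertible matrices, the problem is tractable. Franks [Fra18] finds an approximate scaling in randomized time polynomial in the input size and in the reciprocals of the error and of the least eigenvalues of the marginals.

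We prove two theorems. Each holds both for bridges and for fixed points.

* **Theorem 4.1.** For every $\eta>0$, finding a solution with a suitable constant relative error is PPAD-complete, even when $\alpha=\frac1nI$ and $\|n\beta-I\|\le\eta$.
* **Theorem 6.1.** For every compact real algebraic set $Y$, some solution set is homeomorphic to $Y\sqcup\{\text{point}\}$. Deciding non-uniqueness is $\exists\mathbb R$-complete.

Here PPAD is the class of search problems that reduce in polynomial time to finding an approximate Brouwer fixed point [Pap94]. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the decision problems that reduce to the real solvability of polynomial equations. Inputs are the entries of $\alpha$, $\beta$ and the Choi matrix, with rational real and imaginary parts.

Consequently, no algorithm solves (1.1) in polynomial time unless every problem in PPAD can be so solved. In view of [Fra18], the difficulty comes from requiring the factors to be positive definite. In the commutative case this requirement costs nothing.

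The paper is arranged as follows. In §2 we relate bridges to fixed points. In §3 we encode circuits by polar decompositions, and in §4 we deduce PPAD-completeness. In §5 we realize polynomial vector fields on a sphere exactly, and in §6 we use them to prescribe the set of solutions.

## 2. Preliminary results on bridges and fixed points

Write $X\approx_\varepsilon Y$ if $X\preceq(1+\varepsilon)Y$ and $Y\preceq(1+\varepsilon)X$. We always take $0\le\varepsilon\le1$. An *$\varepsilon$-fixed point* is a density matrix $U$ with $\Phi_P(U)\approx_\varepsilon U$. An *$\varepsilon$-bridge* is a positive definite pair that satisfies (1.1) with $\approx_\varepsilon$ in place of both equalities.

Observe that $\operatorname{tr}UZ_P(U)=1=\operatorname{tr}D_\alpha(Z_P(U))Z_P(U)$. This controls the denominator in (1.2), and gives

$$\Phi_P(U)\approx_\varepsilon U\ \Longrightarrow\ D_\alpha(Z_P(U))\approx_{3\varepsilon}U. \tag{2.1}$$

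Also, $Z_P$ does not change when $P$ is multiplied by a positive number. If $P(X)=\bigoplus_jP_j(X)$ and $\beta=\bigoplus_j\beta_j$, each block $P_j$ may be multiplied by its own positive number.

**Lemma 2.1.** *Let $Q$ be definite and put $Q^\beta(X)=\beta^{\frac12}Q(X)\beta^{\frac12}$. For $U\succ0$ let*

$$S_U=\beta^{\frac12}Q^\beta(U)^{-\frac12}\beta^{\frac12},\qquad T_U=Z_{Q^\beta}(U)^{-\frac12}.$$

*Then $S_U$ is the only positive definite solution of $SQ(U)S=\beta$, and $Q'(S_U^2)=Z_{Q^\beta}(U)$. The map $U\mapsto(S_U,T_U)$ sends $\varepsilon$-fixed points of $\Phi_{Q^\beta}$ to $3\varepsilon$-bridges. It is a homeomorphism of $\mathrm{Fix}(Q^\beta,\alpha,\beta)$ onto $\mathrm{Br}(Q,\alpha,\beta)$.*

**Proof.** The two identities follow by substitution. The equation $SVS=\beta$ is equivalent to $(V^{\frac12}SV^{\frac12})^2=V^{\frac12}\beta V^{\frac12}$, so its positive definite solution is unique.

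We have $T_UQ'(S_U^2)T_U=I$ and $T_U\alpha T_U=D_\alpha(Z_{Q^\beta}(U))$. Hence (2.1) gives the assertion on $\varepsilon$-fixed points, including the case $\varepsilon=0$.

Conversely, let $(S,T)\in\mathrm{Br}(Q,\alpha,\beta)$ and put $U=T\alpha T$. Then (1.1) forces $S=S_U$ and $T=T_U$, so $U$ is a fixed point. $\square$

**Lemma 2.2.** *Finding an $\varepsilon$-fixed point or an $\varepsilon$-bridge of a definite channel is in PPAD, even if $\varepsilon>0$ is part of the input and is written in binary.*

**Proof.** Let $\Phi$ be $\Phi_Q$ or $\Phi_{Q^\beta}$, and let "poly" denote a polynomial in the input length. The least eigenvalues of $\alpha$, $\beta$ and the Choi matrix are at least $2^{-\mathrm{poly}}$. So for $U\in\mathrm H_{n,+,1}$, all the matrices inverted in (1.2) have spectrum in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. It follows that $\Phi$ is $2^{\mathrm{poly}}$-Lipschitz, that $\Phi(U)\succeq2^{-\mathrm{poly}}I$, and that $\Phi$ can be evaluated to polynomially many bits in polynomial time.

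Let $\Pi$ be the nearest point projection onto $\mathrm H_{n,+,1}$ in the Frobenius norm. It is 1-Lipschitz and can be evaluated in the same sense. Then $\Phi\circ\Pi$ is a self-map of the cube of hermitian matrices whose entries have real and imaginary parts in $[-1,1]$. Finding $X$ with $\|\Phi(\Pi X)-X\|_F\le2^{-\mathrm{poly}}$ is in PPAD [Pap94, EY10]. (To have an exactly computable map, interpolate rounded values linearly on a fine triangulated grid.)

The matrix $U=\Pi X$ satisfies $\|\Phi(U)-U\|_F\le\|\Phi(U)-X\|_F$. The spectral bounds convert this into a relative error, and allow $U,S_U,T_U$ to be rounded to rational matrices. $\square$

## 3. Polar decompositions and circuits

A *gadget* with ports $0,\dots,m$ is a triple $(A,\Delta,\pi)$. Here $A\in\mathbf{GL}(n,\mathbb Q)$, the matrix $\Delta$ is rational, symmetric and of trace zero, and $\pi$ maps $[n]=\{1,\dots,n\}$ to $\{0,\dots,m\}$. For $\ell_0,\dots,\ell_m>0$ put

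$$\Lambda=\operatorname{diag}(\ell_{\pi(1)},\dots,\ell_{\pi(n)}),\qquad O=(A\Lambda A^\top)^{-\frac12}A\Lambda^{\frac12}. \tag{3.1}$$

Thus $O$ is the orthogonal polar factor of $A\Lambda^{\frac12}$. It depends only on the numbers $s_i=\frac12\log(\ell_i/\ell_0)$. The *response* at port $i$ is

$$\psi_i(s)=\sum_{\pi(k)=i}(O^\top\Delta O)_{kk}.$$

Responses are smooth and bounded. They are linear in $\Delta$ and add under direct sums of gadgets.

Friedland's proof of uniqueness for stochastic matrices rests on a symmetric M-matrix that describes the Jacobian [Fri16, §2]. The next two lemmas remove, in turn, the sign condition and the symmetry. The plan of turning a failure of monotonicity into PPAD-hardness has a precedent in market equilibria [CPY12].

**Lemma 3.1.** *Every continuous function on $\mathbb R$ with finite limits at $\pm\infty$ is a uniform limit of responses $\psi_1$ of gadgets with ports $0,1$.*

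**Proof.** Take $A=\begin{pmatrix}1&a\\0&a\end{pmatrix}$ with $a>0$ rational, and assign its columns to the ports $0$ and $1$. With $t=e^{s_1}$, the matrix $O$ is a positive multiple of $\begin{pmatrix}1+at&at\\-at&1+at\end{pmatrix}$. The responses $\psi_1$ for $\Delta=\begin{pmatrix}-1&0\\0&1\end{pmatrix}$ and $\Delta=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ are therefore the real and imaginary parts of

$$f_a(t)=\frac{1+(1+\mathbf i)at}{1+(1-\mathbf i)at}=\mathbf i+\frac{1-\mathbf i}{1+(1-\mathbf i)at}.$$

Suppose that a finite real signed measure $\mu$ on $[0,\infty]$ annihilates every $f_a$. Letting $a\to0$ gives $\mu([0,\infty))+\mathbf i\mu(\{\infty\})=0$, so both terms vanish. Hence $\int(1+zt)^{-1}d\mu(t)=0$ for $z=(1-\mathbf i)a$, and by analyticity for all $z$ with $\Re z>0$.

Put $y=t/(1+t)$. Differentiation at $z=1$ gives $\int y^j(1-y)\,d\mu=0$ for all $j\ge0$. As the total mass is zero, all moments of $y$ vanish, and $\mu=0$.

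By the Hahn–Banach theorem the real span of these responses is dense in $C[0,\infty]$. So is their rational span, which consists of responses of direct sums. $\square$

**Lemma 3.2.** *There is a gadget with ports $0,1,2$ such that*

$$\psi_1(s)=14s_1+s_2+\mathcal O(\|s\|^2),\qquad \psi_2(s)=\mathcal O(\|s\|^2).$$

**Proof.** Index rows and columns by the ports, and take

$$A=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad \Delta=28(e_0e_1^\top+e_1e_0^\top).$$

Then $\psi_k=56\,O_{0k}O_{1k}$. Since $A\succ0$, we have $O=I+\Omega+\mathcal O(\|s\|^2)$, where $\Omega$ is skew-symmetric and linear in $s$. This proves the claim for $\psi_2$.

Let $\Sigma=\operatorname{diag}(0,s_1,s_2)$. The symmetry of $Ae^\Sigma O^\top$ gives $A\Omega+\Omega A=A\Sigma-\Sigma A$, that is,

$$4\Omega_{01}+\Omega_{02}=s_1,\qquad \Omega_{01}+4\Omega_{02}+\Omega_{12}=0,\qquad \Omega_{02}+4\Omega_{12}=s_2-s_1.$$

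Hence $\Omega_{02}=-s_2/14$ and $56\,\Omega_{01}=14s_1+s_2$. $\square$

We recall the problem Pure-Circuit. Each of the nodes $1,\dots,m$ is an output of exactly one gate, and the nodes of a gate are distinct. One seeks values in $\{0,1,\bot\}$ for the nodes, subject to the following rules.

* **NOT**, from $j$ to $i$: if $j$ has a value in $\{0,1\}$, then $i$ has the opposite value.
* **NOR**, from $j,j'$ to $i$: if both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
* **PURIFY**, from $j$ to $i,i'$: at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete, even if all in-degrees and out-degrees are at most two in the graph that joins the inputs of each gate to its outputs [DFHM22, Corollary 2.3]. We consider only such instances.

**Lemma 3.3.** *There are absolute constants $r,K>0$ with the following property. From an instance of Pure-Circuit one can construct in polynomial time a gadget with ports $0,\dots,m$ such that:*

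1. *The norms $\|A\|,\|A^{-1}\|,\|\Delta\|$ are at most $K$. All the numbers $n_i=|\pi^{-1}(i)|$ are positive, and $n_i\le K$ for $i\ge1$.*
2. *For $i\ge1$, we have $\psi_i(s)\ge1$ if $s_i\ge r$, and $\psi_i(s)\le-1$ if $s_i\le-r$.*
3. *Suppose that $|s_i|\le r$ and $|\psi_i(s)|\le r/10$ for all $i\ge1$. Give node $i$ the value $1$ if $s_i>0.9r$, the value $0$ if $s_i<-0.9r$, and $\bot$ otherwise. These values solve the instance.*

**Proof.** To each node $i$ attach an affine function $g_i(x)=c_i+\sum_jc_{ij}x_j$, according to the gate of which it is an output:

$$\text{NOT: } g_i=-x_j;\qquad \text{NOR: } g_i=-1-x_j-x_{j'};\qquad \text{PURIFY: } g_i=x_j+\tfrac12,\quad g_{i'}=x_j-\tfrac12.$$

Let $d_i=\sum_jc_{ij}$. Whenever $c_{ij}\ne0$, place the gadget of Lemma 3.2 on the ports $0,i,j$, with $\Delta$ multiplied by $-c_{ij}$. A port $i\ge1$ meets at most four of these gadgets. Their total response at $i$ is bounded everywhere by an absolute constant $K_0$. If $r\le1$ is a small enough absolute constant, this response is within $r/10$ of

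$$-14d_is_i-\sum_jc_{ij}s_j$$

for $\|s\|_\infty\le r$. We take $e^{1.8r}$ rational, so that the comparisons in part 3 are rational comparisons of $\ell_i/\ell_0$.

Let $w$ be a continuous, odd, nondecreasing function on $[-r,r]$ that vanishes on $[-0.9r,0.9r]$ and has $w(r)=K_0+31$. Put

$$h_i(t)=14d_it-rc_i+w(t),\qquad |t|\le r,$$

and extend $h_i$ continuously by constants. Using Lemma 3.1, add a gadget on the ports $0,i$ whose response at $i$ is everywhere within $r/10$ of $h_i(s_i)$.

Only finitely many pairs $(c_i,d_i)$ occur. So all the summands come from a finite list, which is fixed once and for all. This gives the running time and part 1. Part 2 follows from $\pm h_i(\pm r)\ge K_0+2$.

Under the hypotheses of part 3 put $x=s/r\in[-1,1]^m$. Then $|w(s_i)-rg_i(x)|\le0.3r$. So $g_i(x)\ge0.4$ forces $x_i>0.9$, and $g_i(x)\le-0.4$ forces $x_i<-0.9$. This gives the rules for NOT and NOR, and the copying rule for PURIFY. Finally, in a PURIFY gate $g_i\ge\frac12$ if $x_j\ge0$, and $g_{i'}\le-\frac12$ if $x_j\le0$. Hence one output is in $\{0,1\}$. $\square$

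## 4. PPAD-completeness of the bridge problem

**Theorem 4.1.** *For every $\eta>0$ there are rational $\varepsilon,c>0$ such that the following two problems are PPAD-complete: to find an $\varepsilon$-fixed point of $\Phi_Q$, and to find an $\varepsilon$-bridge. This remains true for inputs of the form*

$$\alpha=\tfrac1nI,\qquad\|n\beta-I\|\le\eta,\qquad Q(X)=\sum_{k=1}^nX_{kk}\rho_k, \tag{4.1}$$

*where the $\rho_k$ are real density matrices and $\rho_k\succeq\frac cnI$.*

**Proof.** Membership is Lemma 2.2. For hardness, take the gadget of Lemma 3.3. Let $\tau>0$ be a small rational constant, depending only on $\eta$, and put

$$B=I+\tau\Delta,\qquad \beta=B^2/\operatorname{tr}B^2,\qquad \delta=\tau^2.$$

The constants implied by $\mathcal O$ below are absolute. As $\operatorname{tr}\Delta=0$, we have $n\beta=I+2\tau\Delta+\mathcal O(\tau^2)$ in the spectral norm. For $X\in\mathbb C^{n\times n}$ let

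$$u_i=\frac1{n_i}\sum_{\pi(k)=i}X_{kk},\qquad \ell_i=(1-\delta)u_i+\delta\,\frac{\operatorname{tr}X}n,$$

$$L(X)=\operatorname{diag}(\ell_{\pi(1)},\dots,\ell_{\pi(n)}),\qquad P(X)=AL(X)A^\top.$$

The map $L$ is self-dual and unital, and $P$ is definite.

*1. If $X\succ0$ and $X\approx_\delta(nZ_P(X))^{-1}$, then the numbers $\ell_i$ give a solution of the circuit.*

With the notation (3.1),

$$A^\top D_\beta(P(X))A=\Lambda^{-\frac12}O^\top\beta O\Lambda^{-\frac12}.$$

Put $f_i=\frac n{n_i}\sum_{\pi(k)=i}(O^\top\beta O)_{kk}>0$. Then

$$\sum_j\frac{n_j}nf_j=1,\qquad f_i=1+\frac{2\tau}{n_i}\psi_i(s)+\mathcal O(\tau^2). \tag{4.2}$$

The matrix $nZ_P(X)$ is diagonal. Its $k$-th diagonal entry is $z_{\pi(k)}$, where

$$z_i=(1-\delta)\frac{f_i}{\ell_i}+\delta\sum_j\frac{n_j}n\frac{f_j}{\ell_j}.$$

The hypothesis gives $|u_iz_i-1|\le\tau^2$ for all $i$.

Suppose that the largest $s_i$ exceeds $r$. For this index $i\ne0$, and $u_i\ge\ell_j$ for every $j$. By (4.2) and part 2 of Lemma 3.3,

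$$u_iz_i\ge(1-\delta)f_i+\delta\ge1+2\tau/K-\mathcal O(\tau^2).$$

This is a contradiction for small $\tau$. If the smallest $s_i$ is less than $-r$, then $u_i\le\ell_j$ for every $j$, and in the same way $u_iz_i\le1-2\tau/K+\mathcal O(\tau^2)$. Hence $\|s\|_\infty\le r$.

All ratios $\ell_i/\ell_j$ are now at most $e^{4r}$. Since $\operatorname{tr}X=\sum_jn_j\ell_j$, we get $u_i/\ell_i=1+\mathcal O(\delta)$, and so $u_iz_i=f_i+\mathcal O(\delta)$. By (4.2), $\psi_i(s)=\mathcal O(\tau)$ for $i\ge1$. For small $\tau$, part 3 of Lemma 3.3 applies. We now fix $\tau$.

*2. The channels.* For $C=I$ or $C=B^{-1}$ let

$$G=P'(C^2),\qquad Q(U)=C\,P(G^{-\frac12}UG^{-\frac12})\,C.$$

Then $Q'(I)=I$. The matrix $G$ is diagonal and $P$ reads only diagonal entries. So $Q$ is rational and has the form (4.1). The matrices $A,C,G$ and their inverses have bounded norms. Hence there is a constant $c>0$, depending only on $\tau$, such that

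$$\rho_k\succeq\tfrac cnI,\qquad Q(I)\preceq c^{-1}I. \tag{4.3}$$

Write $X=G^{-\frac12}UG^{-\frac12}$. The matrix $G^{-\frac12}Z_P(X)G^{-\frac12}$ equals $Z_Q(U)$ if $C=I$, and equals $Z_{Q^\beta}(U)$ if $C=B^{-1}$.

*3. Fixed points.* Take $C=I$ and let $U$ be an $\varepsilon$-fixed point. By (2.1), $U\approx_{3\varepsilon}(nZ_Q(U))^{-1}$. Hence $X\approx_{3\varepsilon}(nZ_P(X))^{-1}$, and step 1 applies if $3\varepsilon\le\delta$.

*4. Bridges.* Take $C=B^{-1}$ and let $(S,T)$ be an $\varepsilon$-bridge. For the estimates we may replace it by $(tS,t^{-1}T)$, which does not affect the ratios $\ell_i/\ell_0$. So assume that $\operatorname{tr}S^2=n$. Put

$$U=T^2/n,\qquad Y=Q'(S^2),\qquad V=Q(T^2).$$

Then $T^2\approx_\varepsilon Y^{-1}$ and $SVS\approx_\varepsilon n\beta=S_UVS_U$.

By (4.3), $Y\succeq cI$ and $\operatorname{tr}Y\le n/c$. So $T^2\preceq(2/c)I$ and $\operatorname{tr}T^2\ge n^2/(2\operatorname{tr}Y)\ge cn/2$. Using (4.3) again,

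$$\tfrac12c^2I\preceq V\preceq2c^{-2}I.$$

Thus $\|S_U\|$ and $\|S_U^{-1}\|$ are bounded in terms of $\tau$.

Next, $(V^{\frac12}SV^{\frac12})^2\approx_\varepsilon(V^{\frac12}S_UV^{\frac12})^2$. The square root is operator monotone, so $S\approx_\varepsilon S_U$. Therefore $\|S^2-S_U^2\|\le3\varepsilon\|S_U\|^2$. If $\varepsilon\le\delta/3$ is small enough in terms of $\tau$, it follows that $S^2\approx_{\delta/3}S_U^2$.

Lemma 2.1 now gives $Y\approx_{\delta/3}Z_{Q^\beta}(U)$. Hence $U\approx_\delta(nZ_{Q^\beta}(U))^{-1}$, and step 1 applies. $\square$

The theorem cannot be extended to $\eta=0$, unless PPAD is solvable in polynomial time. For $\eta=0$, [Fri16, Theorem 5.1] shows that $\Phi_Q$ contracts the Hilbert metric by a factor at most $1-c/n$. So polynomially many iterations solve both problems.

A trace norm error of order $\varepsilon/n$ implies a relative error $\varepsilon$ in (4.1). Hence the theorem also excludes, under the same assumption, algorithms whose running time is polynomial in the reciprocal of the trace norm error.

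Finally, $U^{\frac12}Z_Q(U)U^{\frac12}$ is the image of $\beta$ under the Petz recovery map of $Q$ with prior $U$. It is $\approx_\varepsilon\frac1nI$ exactly when $U\approx_\varepsilon(nZ_Q(U))^{-1}$. So step 3 shows that the problem of [AS26], to find a prior with a prescribed Petz posterior, is PPAD-hard as well.

## 5. Polynomial vector fields on spheres

Let $m\ge2$ be even, and let $J$ be a skew-symmetric orthogonal $m\times m$ matrix with integer entries. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb C^{m+1}$. Identify $\mathbb R^m$ with the real span of $e_1,\dots,e_m$, and put

$$E=e_0e_0^\top,\qquad F=I-E,\qquad \Gamma(x)=e_0x^\top+xe_0^\top,\qquad\Gamma_i=\Gamma(e_i)\quad(i\in[m]).$$

Fix $k\ge1$. On $(\mathbb C^{m+1})^{\otimes(k+2)}$, a space of dimension $N=(m+1)^{k+2}$, let

$$\hat\Gamma(x)=2\Gamma(x)^{(1)}+\Gamma(x)^{(2)}+\dots+\Gamma(x)^{(k+2)}.$$

The superscript indicates the tensor factor on which a matrix acts.

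Let $p=p_0+\dots+p_k$ be a real polynomial on $\mathbb R^m$, with $p_j$ homogeneous of degree $j$. Replace each monomial $x_{i_1}\cdots x_{i_j}$, where $i_1\le\dots\le i_j$, by $\Gamma_{i_1}\otimes\dots\otimes\Gamma_{i_j}\otimes E^{\otimes(k-j)}$. Call the resulting matrix $\hat p$, and put

$$\Delta(p)=\Big(\sum_{a,b\in[m]}J_{ab}\,\Gamma_a\otimes\Gamma_b\Big)\otimes\hat p.$$

**Lemma 5.1.** *There are $t_k>0$ and functions $\kappa_0,\dots,\kappa_k$ on $[0,t_k]$, depending only on $k$ and each vanishing exactly at $0$, with the following property. Let $\theta\in\mathbb R^m$ be a unit vector, let $0\le t\le t_k$, and put*

$$V=I+t\hat\Gamma(\theta),\qquad W=V^{-\frac12}\Delta(p)V^{-\frac12}.$$

*Then $\operatorname{tr}W=0$, and for all $\xi\in\mathbb R^m$*

$$\operatorname{tr}W\hat\Gamma(\xi)=(\xi^\top J\theta)\sum_{j=0}^k\kappa_j(t)p_j(\theta). \tag{5.1}$$

**Proof.** Take $t_k<1/(k+3)$, so that $V\succ0$. Let $\Pi_\sigma$ be the spectral projection of $\Gamma(\theta)$ for the eigenvalue $\sigma\in\{0,\pm1\}$. The eigenvectors for $\pm1$ are $(e_0\pm\theta)/\sqrt2$. Hence

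$$\operatorname{tr}\Gamma_a\Pi_\sigma=\sigma\theta_a,\qquad \operatorname{tr}E\Pi_\sigma=\sigma^2/2. \tag{5.2}$$

Since $\theta^\top J\theta=0$, the matrix $\Delta(p)$ is orthogonal to every matrix of the form $\Pi_\sigma\otimes\Pi_{\sigma'}\otimes Y$. Each of

$$V^{-1},\qquad V^{-\frac12}\hat\Gamma(\theta)V^{-\frac12},\qquad V^{-\frac12}\Gamma(\xi)^{(l)}V^{-\frac12}\quad(l\ge3)$$

is a sum of such matrices. This proves that $\operatorname{tr}W=0$ and that (5.1) holds for $\xi=\theta$. It also shows that only the first two summands of $\hat\Gamma(\xi)$ contribute to (5.1).

Now let $\xi\perp\theta$. For $z>|s|$ put $R=(zI+s\Gamma(\theta))^{-\frac12}$. Then $R\xi=z^{-\frac12}\xi$, and therefore

$$\operatorname{tr}\Gamma_aR\Gamma(\xi)R=2z^{-\frac12}\xi_a\,e_0^\top Re_0=\xi_ah_s(z),\qquad h_s(z)=z^{-\frac12}\big((z+s)^{-\frac12}+(z-s)^{-\frac12}\big).$$

In the term $\Gamma(\xi)^{(l)}$, for $l=1,2$, decompose all the other tensor factors by the projections $\Pi_\sigma$. Using (5.2) and $\theta^\top J\xi=-\xi^\top J\theta$, we obtain (5.1) with

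$$\kappa_j(t)=2^{j-k}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_j\;g\big(1+t(\sigma_1+\dots+\sigma_k),\,t\big),$$

where

$$g(z,t)=2\big[h_{2t}(z+t)-h_{2t}(z-t)\big]-\big[h_t(z+2t)-h_t(z-2t)\big].$$

Since $h_s(z)=2z^{-1}+\frac34s^2z^{-3}+\mathcal O(s^4)$,

$$g(z,t)=\Big(-\frac{8t}{z^2}-\frac{44t^3}{z^4}\Big)-\Big(-\frac{8t}{z^2}-\frac{41t^3}{z^4}\Big)+\mathcal O(t^5).$$

So $g=t^3\tilde g$, where $\tilde g$ is analytic near $(1,0)$ and $\tilde g(z,0)=-3z^{-4}$. The sum that defines $\kappa_j$ is an average of $j$-th central differences in $z$. Hence

$$\kappa_j(t)=2^jt^{j+3}\big(\partial_z^j\tilde g(1,0)+\mathcal O(t)\big).$$

No derivative of $z^{-4}$ vanishes at $1$, so it remains only to decrease $t_k$. $\square$

## 6. Universality of the set of fixed points

The next theorem is a universality theorem of the kind known for point configurations [Mne88] and for Nash equilibria [Dat03].

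**Theorem 6.1.** *The following statements hold for $\mathrm{Fix}$, and also with $\mathrm{Br}$ in place of $\mathrm{Fix}$.*

1. *For every compact real algebraic set $Y$ there are $n$, a definite channel $Q$ on $\mathbb C^{n\times n}$, and $\alpha,\beta\in\mathrm H_{n,++,1}$ such that $\mathrm{Fix}(Q,\alpha,\beta)$ is homeomorphic to the disjoint union of $Y$ and a point.*
2. *Deciding whether $\mathrm{Fix}(Q,\alpha,\beta)$ has more than one element, for a definite channel $Q$ and $\alpha,\beta\in\mathrm H_{n,++,1}$, is $\exists\mathbb R$-complete.*

**Proof.** We build a map whose fixed points are a sphere and its center. We then use Lemma 5.1 to remove all points of the sphere except the zeros of a polynomial. Multiplying $\alpha$ or $\beta$ by a positive number does not change (1.2), so we normalize their traces only at the end.

*1. The construction.* For $X\in\mathbb C^{(m+1)\times(m+1)}$ we use the coordinates

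$$a=\operatorname{tr}EX,\qquad b=\operatorname{tr}FX,\qquad x_i=\tfrac12\operatorname{tr}\Gamma_iX.$$

Let $d=49m$, and let $\gamma>0$ satisfy $\gamma\le t_k$ and $\gamma m(k+3)<1$. Define

$$P_1(X)=(a+4b)E+(4a+db)F-7\Gamma(x),\qquad P_2(X)=2a+b,\qquad P_3(X)=(a+b)I_N+\gamma\hat\Gamma(x).$$

These maps are definite. This is clear for the scalar valued map $P_2$. The Choi matrix of $P_3$ is $I+\frac\gamma2\sum_i\Gamma_i\otimes\hat\Gamma(e_i)\succ0$. The Choi matrix of $P_1$ is a direct sum of three kinds of blocks:

* scalar blocks $d$;
* blocks $\begin{pmatrix}4&-7/2\\-7/2&4\end{pmatrix}$;
* one block on the span of the $e_i\otimes e_i$, in which $dI_m$ has Schur complement $1-49m/(4d)>0$.

We have $P_1'=P_1$ and

$$P_3'(W)=(\operatorname{tr}W)I+\frac\gamma2\sum_i\big(\operatorname{tr}W\hat\Gamma(e_i)\big)\Gamma_i.$$

Let $p\neq0$ have degree at most $k$. After multiplying $p$ by a positive number, we may write

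$$\Delta(p)=\sum_\nu w_\nu M_\nu,\qquad w_\nu>0,\qquad \sum_\nu w_\nu=1,$$

where each $M_\nu$ is, up to sign, one of the tensor products occurring in $\Delta(p)$. Note that $M_\nu^3=M_\nu$. Put

$$P=P_1\oplus P_2\oplus\bigoplus_\nu P_3,\qquad\alpha=E+\gamma^2F,\qquad\beta=\alpha\oplus(\gamma)\oplus\bigoplus_\nu\frac{\gamma w_\nu}N\Big(I+\frac{24}{25}M_\nu\Big).$$

Let $U$ be a density matrix with $x=r\theta$, where $r\ge0$ and $\|\theta\|=1$. By Lemma 5.1,

$$Z_P(U)=Z^0(U)+\frac{12\gamma^2}{25N}\,q(U)\,\Gamma(J\theta),\qquad q(U)=\sum_j\kappa_j(\gamma r)p_j(\theta), \tag{6.1}$$

where

$$Z^0(U)=P_1(D_\alpha(P_1(U)))+\gamma\,\frac{2E+F}{2a+b}+\frac\gamma N\sum_{|j|\le k+3}N_j\,\frac{I+\frac12\gamma j\,\Gamma(\theta)}{1+\gamma rj}. \tag{6.2}$$

The last term is $\frac\gamma NP_3'(P_3(U)^{-1})$, computed by (5.2). The number $N_j$ is the multiplicity of the eigenvalue $j$ of $\hat\Gamma(\theta)$, and is a polynomial in $m$.

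Let $\Phi^0(U)$ be $D_\alpha(Z^0(U))$ divided by its trace. This map depends on $m,k,\gamma$, but not on $p$.

*2. There is an integer $c_k$ such that, for $\gamma=m^{-c_k}$, the coordinate $x$ maps the fixed points of $\Phi^0$ bijectively onto $\{0\}\cup\{\|x\|=r_*\}$, for some $r_*>0$.*

The matrix $\lambda E+\mu F+\rho\Gamma(\theta)$ is the direct sum of $\begin{pmatrix}\lambda&\rho\\\rho&\mu\end{pmatrix}$, acting on the span of $e_0$ and $\theta$, and of $\mu I_{m-1}$. If it is positive definite, its image under $D_\alpha$ has the coordinates

$$a=H_{11},\qquad b=H_{22}+\frac{(m-1)\gamma^2}{\mu},\qquad x=H_{12}\,\theta,\qquad\text{where } H=D_{\operatorname{diag}(1,\gamma^2)}\begin{pmatrix}\lambda&\rho\\\rho&\mu\end{pmatrix}. \tag{6.3}$$

Allow $r$ to have either sign. For a density matrix, $(a,r)$ lies in the disc $\mathbb D=\{r^2\le a(1-a)\}$. By (6.2) and (6.3), $\Phi^0(U)$ depends only on $(a,r\theta)$, and its coordinates are $(a',r'\theta)$ with

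$$(a',r')=\varphi_{m,\gamma}(a,r).$$

The map $\varphi_{m,\gamma}$ commutes with $r\mapsto-r$. Its formula is semialgebraic in $(m,\gamma,a,r)$ and makes sense for real $m\ge2$. For each such $m$, it is analytic in $(\gamma,a,r)$ on a neighborhood of $\{0\}\times\mathbb D$. On that neighborhood its values lie in $\mathbb D$, by (6.3). It suffices to show that $\varphi_{m,\gamma}$ has exactly three fixed points in $\mathbb D$, of which exactly one has $r=0$.

Consider first $\gamma=0$. Then $\varphi_{m,0}=\chi\circ\chi$, where $\chi$ is induced by $U\mapsto D_E(P_1(U))$. The values of $\chi$ lie on the curve $(a,r)=(1,t)/(1+t^2)$, $t\in\mathbb R$. For a positive definite $2\times2$ matrix $V$, the matrix $V^{-\frac12}$ is a positive multiple of $\operatorname{adj}V+\sqrt{\det V}\,I$. Hence $\chi$ acts on this curve by

$$t\mapsto\phi(t)=\frac{7t}{\omega(t)},\qquad\omega(t)=4+dt^2+\sqrt{4+(d-33)t^2+4dt^4}.$$

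For $t>0$ we have $0<t\omega'/\omega<2$, so $|t\phi'/\phi|<1$. Thus $\phi$ strictly decreases distances in the coordinate $\log t$. Also $\phi(t)/t$ decreases from $7/6$ to $0$. So $\phi$ has a positive fixed point $t_*$, and the only fixed points of $\phi\circ\phi$ are $0$ and $\pm t_*$.

At the three corresponding points, the Jacobian of $\varphi_{m,0}$ has the eigenvalues $0$ and $\phi'(t)^2$. The latter is $49/36$ at $t=0$, and is less than $1$ at $\pm t_*$. By the implicit function theorem and compactness, $\varphi_{m,\gamma}$ has exactly three fixed points for small $\gamma$. They lie in $\mathbb D$ because the values of the map do. By symmetry the middle one stays on the line $r=0$.

Let $\gamma_0(m)$ be the supremum of those $\gamma_1\le1$ for which this description holds whenever $0<\gamma<\gamma_1$. By the Tarski–Seidenberg theorem, $\gamma_0$ is a positive semialgebraic function of the real variable $m\ge2$. So $1/\gamma_0(m)$ is bounded by a power of $m$ for large $m$ [BCR98, Proposition 2.6.1]. Increasing the exponent takes care of the finitely many remaining integers $m\geq 2$, and of the conditions on $\gamma$ in step 1. From now on $\gamma=m^{-c_k}$.

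*3. The fixed points of $\Phi_P$.* Let $\Phi_P(U)=U$. We claim that $q(U)=0$. If $r=0$, this holds because $\kappa_j(0)=0$.

Let $r>0$. By (6.1) and (6.2), $Z_P(U)=\lambda E+\mu F+\Gamma(z)$, where

$$z=\rho\,\theta+\frac{12\gamma^2}{25N}\,q(U)\,J\theta$$

for some real $\rho$. By (6.3), the $x$-coordinate of $\Phi_P(U)$ is a multiple of $z$. It equals $r\theta\ne0$, and $J\theta\perp\theta$. Hence $q(U)=0$.

So the fixed points of $\Phi_P$ are exactly the fixed points of $\Phi^0$ at which $q$ vanishes. They form a compact set, on which $x$ is continuous and injective. Therefore

$$\mathrm{Fix}(P,\alpha,\beta)\ \cong\ \{\text{point}\}\ \sqcup\ \Big\{\theta:\ \|\theta\|=1,\ \sum_j\kappa_j(\gamma r_*)p_j(\theta)=0\Big\}. \tag{6.4}$$

The numbers $\kappa_j(\gamma r_*)$ are nonzero and do not depend on $p$.

*4. Passage to a channel.* Let $C=C_1\oplus(1)\oplus\bigoplus_\nu C_{3,\nu}$ be the following block diagonal matrix. For $\mathrm{Fix}$ take $C=I$. For $\mathrm{Br}$ take

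$$C_1=E+\gamma^{-1}F,\qquad C_{3,\nu}=\Big(I+\frac{24}{25}M_\nu\Big)^{-\frac12}.$$

Since $1\pm\frac{24}{25}$ are squares of rational numbers, $C_{3,\nu}$ is a rational combination of $I,M_\nu,M_\nu^2$.

These three matrices are orthogonal to every $\hat\Gamma(e_i)$. Indeed, $I$ and $M_\nu^2$ are diagonal, while $M_\nu$ has two tensor factors of trace zero. Hence $P_3'(C_{3,\nu}^2)$ is a scalar matrix.

Next, $P_1'(C_1^2)=\lambda E+\mu F$ with $\mu>\lambda$, and $P_2'(1)=2E+F$. Multiply the second block of the map $X\mapsto CP(X)C$ by $\mu-\lambda$. The dual of the new map sends $I$ to a scalar matrix. Dividing by that scalar gives a definite channel $Q_0$.

In the first case $Q_0$ differs from $P$ by a positive factor in each block. In the second case $Q_0^\beta$ does. These factors do not change $Z_P$.

Let $n_1,n_2$ be the input and output dimensions of $Q_0$, and put $n=n_1n_2$. On $\mathbb C^{n\times n}$ define

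$$Q(X)=Q_0(\operatorname{tr}_2X)\otimes\frac{I_{n_1}}{n_1},$$

where $\operatorname{tr}_2$ is the partial trace over $\mathbb C^{n_2}$. Replace $\alpha$ and $\beta$ by the normalizations of $\alpha\otimes I_{n_2}$ and $\beta\otimes I_{n_1}$. Then $\Phi_Q$ in the first case, and $\Phi_{Q^\beta}$ in the second, is the map

$$X\mapsto\Phi_P(\operatorname{tr}_2X)\otimes \frac{I_{n_2}}{n_2}.$$

By Lemma 2.1, the right side of (6.4) is thus homeomorphic to $\mathrm{Fix}(Q,\alpha,\beta)$ in the first case, and to $\mathrm{Br}(Q,\alpha,\beta)$ in the second. For fixed $k$ and rational $p$, all the data are rational and computable in polynomial time.

*5. Proof of part 1.* If $Y$ is empty, take $p=1$. Otherwise we use the standard fact that $Y$ is homeomorphic to an algebraic subset of a sphere. To recall the argument, place $Y$ in the open unit ball. The Positivstellensatz [BCR98, Corollary 4.4.3] gives sums of squares $g,h$ with $(1-\|y\|^2)g=1+h$ on $Y$. So on $Y$ we have $g>0$ and

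$$(1-\|y\|^2)g^2=(1+h)g=\sum_ih_i^2$$

for some polynomials $h_i$. The algebraic set $\{(y,w):y\in Y,\ g(y)w_i=h_i(y)\}$ lies in the unit sphere and is homeomorphic to $Y$.

Add a zero coordinate, if necessary, to make the ambient dimension $m$ even. Write the set as the zero set of a single polynomial $f=f_0+\dots+f_k$. Then apply (6.4) with $p$ a positive multiple of $\sum_jf_j/\kappa_j(\gamma r_*)$.

*6. Proof of part 2.* A matrix is positive semi-definite exactly when it has the form $KK^*$. So (1.1) is a polynomial system, in which the equations force $S$ and $T$ to be invertible. By (2.1), the fixed points are described by

$$R_1Q(U)R_1=I,\qquad R_2Q'(R_1\beta R_1)R_2=I,\qquad U=R_2\alpha R_2,\qquad \operatorname{tr}U=1,\qquad R_1,R_2\succeq0.$$

Hence the existence of two distinct solutions is in $\exists\mathbb R$.

It is $\exists\mathbb R$-hard to decide whether given rational quadratic polynomials $f_i(y)$ have a common zero in the closed unit ball [Sch13, §3]. Let $\tilde f_i(y_0,y)$ be their homogenizations of degree two, and put

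$$p=\sum_i\tilde f_i^{\,2}+\big(\|y\|^2+\|w\|^2-y_0^2\big)^2.$$

Here $w$ has one or two coordinates, chosen so that the number of variables is even. This quartic form vanishes somewhere on the unit sphere exactly when the $f_i$ have a common zero in the ball.

Apply steps 1–4 with $k=4$. As $p$ is homogeneous, the equation in (6.4) is $p(\theta)=0$. So the resulting instance has more than one solution exactly when the given system is solvable. $\square$

In particular, Friedland's question has a negative answer. The number of fixed points can be any positive integer, and the set of fixed points can have components of any dimension.

We do not know whether the isolated point in Theorem 6.1 can be removed when $Y$ is nonempty. We also leave open whether Theorem 4.1 holds for a constant error measured in the trace norm.
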